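# Local Classes of Decision Processes are PAC-Learnable if and only if They are Coverable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an assumption on the dynamics permits sample-efficient reinforcement learning with an arbitrary class of value functions. The answer covers every *local* assumption: one that constrains the transitions out of each state, but not which state has which transitions. Low rank is one example. A local class is polynomially learnable from $Q^\star$-realizability alone if and only if its coverability is polynomial. Bellman completeness, a simulator, and even knowledge of the transitions do not move this boundary. The proof has two parts. A new algorithm learns any contextual decision process that retains little information about who has been controlling it. A coding argument shows that any MDP that retains much information can be rewired to contain a large noisy search tree.

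## 1 Introduction

Which environments can be explored efficiently, whatever function approximator the agent uses?

Jiang et al. (2016) gave the first broad answer. Their algorithm OLIVE learns any contextual decision process (CDP) of low Bellman rank. In most of their examples, the rank is small for *every* value-function class, so it reflects a property of the dynamics. They also present an exponential lower bound on a complete tree, due to Krishnamurthy et al. (2016), and regard such instances as pathological. Between low rank and trees lies a wide range of dynamics. We show that, for a large family of assumptions, noisy versions of the tree are the only obstruction.

**A family of structural assumptions.** To *rewire* an MDP is to give each state the outgoing transitions of some state at the same level. A class of MDPs is *local* if it is closed under rewiring and under changes of reward. Any condition that can be checked one state at a time, without using that state's identity, defines a local class. Table 1 gives examples.

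| Model | Rank-$M$ transitions | Rank-$M$ action effects | Occasional bottleneck | Weak actions |
|---|---|---|---|---|
| Bellman rank, worst class | $M$ | $\le 1+HM$ | unbounded | unbounded |
| Pushforward coverability | $\le M$ | unbounded | unbounded | unbounded |
| Retention (this paper) | $H\sqrt{2M}$ | $H\sqrt{2M}$ | $HC^s$ | $He^{c/2}$ |

*Table 1: Four local classes of MDPs. Parameters and formal statements are in Section 3.*

**A new algorithm.** BATON passes control among candidate value functions during an episode. It favors those that promise the most at the current context, subject to two constraints. No candidate gets more than its fair share of control, and the context reveals little about which candidate was chosen. The resulting policy either earns what was promised or refutes many candidates at once. Its cost is governed by a quantity we call *retention*.

**A characterization.** For local classes, polynomial coverability, polynomial retention and polynomial learnability are equivalent (Theorem 3). The positive direction needs less than realizability: BATON competes with every candidate that satisfies the Bellman *inequalities*.

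These results are statistical. BATON enumerates the function class, and the exponent in the general characterization is large.

**Related work.** Bellman eluder dimension (Jin et al., 2021) and bilinear classes (Du et al., 2021) extend Bellman rank as sufficient conditions. Xie et al. (2023) introduced coverability and showed that it suffices under Bellman completeness. Completeness can be replaced by realizable density ratios (Amortila et al., 2024a) or by a local simulator (Mhammedi et al., 2024). In offline evaluation, coverage and realizability alone are insufficient (Jia et al., 2024).

The closest work is that of Amortila et al. (2024b). They ask which latent dynamics stay learnable under rich observations, and identify pushforward coverability as sufficient given model and decoder classes. The pushforward condition goes back to Xie and Jiang (2021).

Several ingredients are borrowed. Bellman inequalities underlie approximate linear programming (de Farias and Van Roy, 2003), and Appel and Kosoy (2025) study learning against one-sided guarantees. Bidding for control appears in Baum (1999). We enforce the constraints with virtual queues (Neely, 2010), and our information measures are those of Gallager (1965) and Sibson (1969). The coding argument combines greedy packing (Feinstein, 1954), threshold decoding (Shannon, 1957) and sequential testing (Wald, 1945), in a setting resembling the line networks of Niesen et al. (2007).

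## 2 Contextual Decision Processes and Local Classes

### 2.1 Model and Examples

A CDP has $K\ge2$ actions and disjoint countable context sets $\mathcal X_1,\dots,\mathcal X_H$. None of our bounds depends on their sizes. Given the history $z_h=(x_1,a_1,r_1,\dots,x_h)$ and an action $a_h$, the process draws $(r_h,x_{h+1})$. Rewards satisfy $r_h\ge0$ and $\sum_h r_h\le1$.

We write $P_h(\cdot\mid z_h,a)$ for the law of $x_{h+1}$. For a policy $\pi$, $d_h^\pi$ is the law of $x_h$ and $V^\pi$ is the expected total reward. The mass of a measure $\mu$ is $|\mu|$. The process is an MDP if the history matters only through $x_h$.

**Definition 1 (Local class).** A *rewiring* of an MDP replaces $P_h(\cdot\mid x,a)$ by $P_h(\cdot\mid\sigma_h(x),a)$, for arbitrary maps $\sigma_h:\mathcal X_h\to\mathcal X_h$. A class of MDPs is *local* if it is closed under rewiring and under changing the rewards.

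**Example 1.** MDPs whose transition matrices have rank at most $M$ form a local class. It contains all Block MDPs with $M$ hidden states. MDPs with *pushforward coverability* $C$ also form a local class. This condition means that $P_h(\cdot\mid x,a)\le\mu_h$ for some $\mu_h$ with $|\mu_h|\le C$.

**Example 2.** Fix any noisy channel $W$. The MDPs with $x_{h+1}\sim W(\cdot\mid F_h(x_h,a_h))$, for arbitrary maps $F_h$, form a local class.

Assumptions that tie transitions to a description of the current state, such as linearity in known features or factored structure, are not local.

**Definition 2 (Coverability).** $\mathrm{Cov}(\epsilon)$ is the infimum of those $C$ for which, at every level $h$, some measure $\mu$ with $|\mu|\le C$ satisfies
$$|(d_h^\pi-\mu)_+|\le\epsilon\quad\text{for all policies }\pi.$$

At $\epsilon=0$ this is the state version of the coefficient of Xie et al. (2023).

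### 2.2 Value-based RL and Certificates

The agent receives a class $\mathcal F$ of $N$ pairs $f=(\pi_f,g_f)$. Here $\pi_f$ maps contexts to actions, $g_f$ maps contexts to $[0,1]$, and $g_f(x_{H+1})=0$. A Q-function gives such a pair through its greedy policy and its maximum. Let $V_f=\mathbb E\,g_f(x_1)$.

**Definition 3 (Certificate).** The pair $f$ is a *certificate* if, for every $h$ and every reachable history,
$$g_f(x_h)\le\mathbb E\big[r_h+g_f(x_{h+1})\mid z_h,\ a_h=\pi_f(x_h)\big].$$
Let $V^\star_{\mathcal F}$ be the largest $V_f$ over certificates in $\mathcal F$.

We assume without loss of generality that $\mathcal F$ contains a pair with $g_f\equiv0$, which is a certificate. In an MDP with $Q^\star\in\mathcal F$, we have $V^\star_{\mathcal F}=V^\star$.

The *Bellman rank* is the largest rank, over $h$, of the matrix with entries $\mathbb E[g_f(x_h)-r_h-g_f(x_{h+1})]$. In entry $(f',f)$, the first $h-1$ actions follow $\pi_{f'}$ and $a_h$ follows $\pi_f$.

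## 3 Handover Rules and Retention

Fix an *order* $s\in(0,1/2]$ and let $q=1/(1-s)$. For a finite pool $\mathcal G$ of pairs and $v\in\mathbb R^{\mathcal G}$, write $\operatorname{avg}v$ for the mean of $v$, and let $\|v\|_q=(\operatorname{avg}|v|^q)^{1/q}$.

A *handover rule* at level $h$ is a function $w:\mathcal G\times\mathcal X_h\to[0,\infty)$ with $\operatorname{avg}w(\cdot,x)\le1$ for every $x$. It chooses $f$ with probability $w(f,x_h)/|\mathcal G|$ and plays $\pi_f(x_h)$. With the remaining probability it plays a fixed action.

Given a roll-in policy for the first $h-1$ levels, we use four notions.

- The rule is *balanced* if $\mathbb E\,w(f,x_h)\le1$ for every $f$.
- Its *spread* is $\mathbb E\,\|w(\cdot,x_h)\|_q$.
- Its *claim* is $\operatorname{cl}(w)=\mathbb E\operatorname{avg}_f\, w(f,x_h)g_f(x_h)$.
- Its *successor* is $w^+(f,x)=|\mathcal G|\Pr[f\text{ is chosen at level }h\mid x_{h+1}=x]$.

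The successor of a balanced rule is a balanced rule at level $h+1$. Spread measures how much the context reveals about the chosen candidate.

**Definition 4 (Retention).** A CDP has *order-$s$ retention at most $B$* if there are $B_1,\dots,B_H\in[1,B]$ with the following property. For every $h<H$, every roll-in and every finite pool, each balanced rule of spread at most $B_h$ has a successor of spread at most $B_{h+1}$.

Retention does not depend on $\mathcal F$. To bound it, define the *gain* of a tuple $U=(U_a)_a$ of measures, each of mass at most one, by
$$\Gamma(U)=\max_{p}\ \sum_x\Big(\sum_a p_a\,U_a(x)^q\Big)^{1/q},$$
where $p$ ranges over distributions on actions. The following propositions are proved in Appendix B. Their hypotheses range over all reachable histories $z$ and all actions $a$, and $C\ge1$.

**Proposition 1 (A criterion).** Suppose that $|\mu_h|\le C$ and that the tuple $\big((P_h(\cdot\mid z,a)-\mu_h)_+\big)_a$ has gain at most $\Gamma_h$. Suppose also that every product of consecutive $\Gamma_h$ is at most $\Pi$, where $\Pi\geq 1$. Then the order-$s$ retention is at most $H\Pi C^s$.

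The first application constrains only the controlled part of the dynamics.

**Proposition 2 (Limited action effects).** Suppose $P_h(\cdot\mid z,a)\le P_h^0(\cdot\mid z)+\mu_h$, where $|P_h^0(\cdot\mid z)|\le1$ and $|\mu_h|\le C$. Then the order-$\frac12$ retention is at most $H\sqrt C$.

The hypothesis holds with $C=2M$ if, at each level, the differences $P_h(\cdot\mid z,a)-P_h(\cdot\mid z,a')$ span at most $M$ dimensions. This includes:

- MDPs of rank $M$;
- POMDPs with $M$ hidden states, with observations as contexts;
- every MDP whose Bellman rank is at most $M$ for all $\mathcal F$.

In the next model, a hidden bottleneck acts with probability $1-\eta$, and the dynamics are otherwise arbitrary.

**Proposition 3 (Occasional bottleneck).** If $|\mu_h|\le C$ and $|(P_h(\cdot\mid z,a)-\mu_h)_+|\le\eta<1$, then the retention of order $s=\min\{\frac12,\frac{\ln(1/\eta)}{\ln K}\}$ is at most $HC^s$.

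The last model has the scaling of a time-discretized diffusion with controlled drift.

**Proposition 4 (Weak actions).** If $\chi^2\big(P_h(\cdot\mid z,a)\,\|\,P_h^0(\cdot\mid z)\big)\le c/H$ for some distributions $P_h^0(\cdot\mid z)$, then the order-$\frac12$ retention is at most $He^{c/2}$.

Neither of the last two models bounds the Bellman rank. Let $x_1$ be uniform on $\{0,1\}^N$, and let $\pi_i$ play its $i$th bit. Let $x_2=(x_1,a_1)$ with probability $p$, and let $x_2$ be a fixed symbol otherwise. Take zero rewards, and let $g_i$ be the indicator that $x_2$ records the action $\pi_i(x_1)$. The Bellman errors at level 2 are $\frac p2(1+\mathbf 1[i=j])$, a matrix of rank $N$. The pushforward coverability is at least $p2^N$.

## 4 Algorithm and Main Results

### 4.1 Algorithm

Given $(s,B,\epsilon,\delta)$, set
$$\gamma=\frac{\epsilon}{16H},\qquad \Lambda=\Big(\frac B\gamma\Big)^{1/s},\qquad t_{\max}=\Big\lceil\frac{17}{\epsilon}\Big\rceil\Big\lceil1+\frac{\ln N}{\gamma}\Big\rceil.$$
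Let $\mathcal B$ be the set of integer powers of $1+\gamma$ in $[1,B]$. Set $\iota=\ln(10NH|\mathcal B|t_{\max}/\delta)$ and $n=\lceil13K\Lambda\iota/\gamma^2\rceil$.

**Algorithm 1: BATON (Balanced Allocation, Testing and Optimistic Narrowing)**

1. Estimate every $V_f$ from $n$ initial contexts. Round down to a multiple of $H\gamma$ to obtain $\hat V_f$.
2. Let $\mathcal G$ consist of the surviving pairs with the largest $\hat V_f$. Set $w_1\equiv1$.
3. For $h=1,\dots,H-1$, set $w_{h+1}=\mathrm{FIT}(w_1,\dots,w_h)$.
4. For each $h$, collect $n$ episodes that follow $w_1,\dots,w_{h-1}$ and draw $a_h$ uniformly. For $f\in\mathcal G$, let $\hat{\mathcal E}_h(f)$ be the sample mean of
$$K\,\mathbf 1[a_h=\pi_f(x_h)]\;w_h(f,x_h)\big(g_f(x_h)-r_h-g_f(x_{h+1})\big).$$
Flag $f$ at level $h$ if $\hat{\mathcal E}_h(f)>\gamma$.
5. If at most $\gamma|\mathcal G|$ pairs are flagged at each level, output the policy $(w_1,\dots,w_H)$. Otherwise eliminate all flagged pairs and return to step 2.

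**Algorithm 2: FIT$(w_1,\dots,w_h)$**

1. Follow $w_1,\dots,w_h$ for $n$ episodes, reaching contexts $x^1,\dots,x^n\in\mathcal X_{h+1}$. Let $\bar y$ be the mean of $g_{f^i}(x^i)$, where $f^i$ is the pair chosen at level $h$. Count zero if none was chosen.
2. For each $\beta\in\mathcal B$, start from $b^1=0\in\mathbb R^{\mathcal G}$ and $c^1=0$. For $i=1,\dots,n$, define at every context $x$
$$w^i(\cdot,x)\in\operatorname*{argmax}_{v\in[0,\Lambda]^{\mathcal G},\ \operatorname{avg}v\le1}\Big\{\operatorname{avg}_f\, v_f\big(g_f(x)-b^i_f\big)-c^i\|v\|_q/\beta\Big\}.$$
With $\alpha=\gamma/\Lambda$, update
$$b^{i+1}_f=\big[b^i_f+\alpha(w^i(f,x^i)-1)\big]_+,\qquad c^{i+1}=\big[c^i+\alpha(\|w^i(\cdot,x^i)\|_q/\beta-1)\big]_+.$$
The *score* of $\beta$ is $\frac1n\sum_i\operatorname{avg}_f\, w^i(f,x^i)g_f(x^i)$.
3. Take the smallest $\beta$ with score at least $\bar y-5\gamma$, and return its rule $\frac1{(1+3\gamma)n}\sum_iw^i$. If there is none, return $w\equiv1$.

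**Intuition for BATON.** Following one random candidate for a whole episode may refute only that candidate. Suppose instead that we redraw the candidate at each step from its posterior given the context. This is the successor rule, and it preserves the claim exactly. Each candidate's Bellman error is now a weighted average under one *shared* roll-in. If the weights are moderate, a single sample tests every candidate.

The posterior itself may be unlearnable. FIT therefore finds a substitute with nearly the same claim and as little spread as possible.

### 4.2 Sample Complexity

**Theorem 1.** Suppose a CDP has order-$s$ retention at most $B$. For any $\mathcal F$ and any $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, BATON outputs $\hat\pi$ with $V^{\hat\pi}\ge V^\star_{\mathcal F}-\epsilon$. The number of episodes is at most
$$n(1+2Ht_{\max})=\tilde O\bigg(\frac{KH^4}{\epsilon^4}\Big(\frac{16HB}{\epsilon}\Big)^{1/s}\log^2\frac N\delta\bigg).$$

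The next theorem shows that coverability controls retention, provided it survives rewiring.

**Theorem 2.** Let $M\ge1$ and let $d\ge1$ be an integer. Suppose every rewiring of an MDP satisfies $\mathrm{Cov}(\epsilon)\le(M/\epsilon)^d$ for all $\epsilon>0$. Then the MDP has order-$s$ retention at most $B$, where
$$1/s=800(2d+2)^3,\qquad B^{1/s}\le K^2(2dMH)^{O(d^3)}.$$
Hence BATON needs $\tilde O\big(K^3(2dMH/\epsilon)^{O(d^3)}\log^2(N/\delta)\big)$ episodes on this MDP.

Combining these theorems with the lower bound in Appendix A gives our main result.

**Theorem 3.** For each $M\ge2$, let $\mathfrak M_M$ be a local class of MDPs with $H,K\le M$. The following statements, each required to hold uniformly over all $M$ and all members of $\mathfrak M_M$, are equivalent.

- **(a)** $\mathrm{Cov}(\epsilon)\le\mathrm{poly}(M,1/\epsilon)$.
- **(b)** For some constant $s\in(0,\frac12]$, the order-$s$ retention is at most $\mathrm{poly}(M)$.
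- **(c)** For every $\mathcal F$, a policy of value at least $V^\star_{\mathcal F}-\epsilon$ can be found with probability $1-\delta$ in $\mathrm{poly}(M,1/\epsilon,\log(N/\delta))$ episodes.
- **(d)** For every $\mathcal F$ containing $Q^\star$, an $\epsilon$-optimal policy can be found with probability $2/3$ in $\mathrm{poly}(M,1/\epsilon,\log N)$ episodes.
- **(e)** The guarantee in (d) is attainable by a learner that is given the transitions and a list of $N$ reward functions containing the true one.

These results compare with earlier work as follows.

1. Where both apply, OLIVE has a better dependence on $H$ and $\epsilon$. It also handles ranks that are small only for a particular $\mathcal F$, and Bellman equations that hold only on average. We do not subsume those cases. BATON handles unbounded rank and pointwise Bellman inequalities.
2. The lower bound behind (e)⇒(a) also holds with Bellman completeness and a simulator. For local classes, the extra resources used by Xie et al. (2023), Amortila et al. (2024a) and Mhammedi et al. (2024) therefore make no further class polynomially learnable.
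3. Decision-estimation coefficients (Foster et al., 2021; Liu et al., 2025) bound sample complexity through a minimax problem over models. Condition (a) involves only the state distributions that policies can reach.
4. Special cases admit far sharper rates, such as low-rank MDPs with a realizable model class (Huang and Cheng, 2026). Value information cannot be dropped altogether. With only a realizable policy class, $\exp(\Omega(\sqrt H))$ episodes are needed even under pushforward concentrability (Li, 2026).

## 5 Extensions

### 5.1 Approximate Certificates

Let $\Delta(f)\ge0$ be the supremum of the amounts by which $f$ violates Definition 3. For $t\ge\Delta(f)$, replacing $g_f(x_h)$ by $[g_f(x_h)-(H-h+1)t]_+$ gives a certificate. Indeed, the new right-hand side in Definition 3 is nonnegative and at least $g_f(x_h)-\Delta(f)-(H-h)t$.

Add these shifted copies to $\mathcal F$ for all multiples $t$ of $\epsilon/H$ in $[0,2]$. This multiplies $N$ by $O(H/\epsilon)$, and Theorem 1 gives
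$$V^{\hat\pi}\ge\max_{f\in\mathcal F}\{V_f-H\Delta(f)\}-2\epsilon.$$
This guarantee assumes nothing about $\mathcal F$, and retention does not multiply the approximation error.

### 5.2 Sliding Windows

Control can be handed over every $L$ steps, with retention defined at block boundaries. The certificate inequality telescopes over a block, and step 4 uses uniform actions throughout the block. The proof of Theorem 1 then applies with $K^L$ in place of $K$.

Consider a POMDP with $M$ hidden states whose context is its last $L$ observations. Under any history $z_h$ and any policy, the law of $x_{h+L}$ is dominated by one fixed measure. This measure is the sum of the laws of $x_{h+L}$ over all hidden states at level $h+1$ and all sequences of $L-1$ actions, so it has mass $MK^{L-1}$. The proof of Proposition 1 gives block retention at most $(MK^{L-1})^s$.

## 6 Proofs of Main Results

We state the key lemmas and assemble them here. The lemmas are proved in Appendix C.

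### 6.1 Key Lemmas for Theorem 1

Let $\mathcal E_h(f)$ be the expectation of $\hat{\mathcal E}_h(f)$ given the rules. If $f$ is a certificate, then $\mathcal E_h(f)\le0$. If $w_h$ is balanced, then $\mathcal E_h(f)\le1$ for every $f$.

**Lemma 1 (Value decomposition).** The policy $\pi=(w_1,\dots,w_H)$ satisfies
$$V^\pi\ge\operatorname{cl}(w_1)-\sum_{h=1}^H\operatorname{avg}\mathcal E_h-\sum_{h=1}^{H-1}\big(\operatorname{cl}(w_h^+)-\operatorname{cl}(w_{h+1})\big).$$

**Lemma 2 (Fitting).** Suppose $w_h$ is balanced with spread at most $B_h$. With probability at least $1-6N|\mathcal B|e^{-\iota}$, the rule $w_{h+1}$ is balanced, is bounded by $\Lambda$, has spread at most $B_{h+1}$, and satisfies $\operatorname{cl}(w_{h+1})\ge\operatorname{cl}(w_h^+)-10\gamma$.

**Lemma 3 (Testing).** Suppose $w_h$ is balanced and bounded by $\Lambda$. With probability at least $1-2Ne^{-\iota}$, we have $|\hat{\mathcal E}_h(f)-\mathcal E_h(f)|\le\gamma$ for all $f\in\mathcal G$.

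### 6.2 Proof of Theorem 1

By Hoeffding's inequality, the unrounded estimates in step 1 are all within $\gamma$ of the truth, except with probability $2Ne^{-\iota}$. The rule $w_1$ is balanced and has spread 1, so Lemmas 2 and 3 apply by induction on $h$. By a union bound, with probability at least $1-\delta$ all these conclusions hold for the first $t_{\max}$ iterations. We work on this event.

No certificate is flagged. Each nonterminal iteration removes more than a $\gamma$ fraction of the pool, so $\lceil1+\ln N/\gamma\rceil$ such iterations exhaust one value of $\hat V_f$. There are at most $17/\epsilon$ values, and that of the best certificate is never exhausted. The algorithm therefore stops within $t_{\max}$ iterations.

At termination, every $f\in\mathcal G$ has $V_f\ge V^\star_{\mathcal F}-(H+2)\gamma$, so the same bound holds for $\operatorname{cl}(w_1)$. Unflagged pairs have $\mathcal E_h(f)\le2\gamma$, which gives $\operatorname{avg}\mathcal E_h\le3\gamma$. By Lemma 1,
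$$V^{\hat\pi}\ge V^\star_{\mathcal F}-(H+2)\gamma-3H\gamma-10(H-1)\gamma\ge V^\star_{\mathcal F}-\epsilon.\qquad\square$$

### 6.3 Key Lemmas for Theorem 2

We show that if the criterion of Proposition 1 fails, an agent in some rewiring can write a long message into the state. The first lemma supplies memory cells for that message.

**Lemma 4 (Cover or pack).** Let $\mathcal P$ be a nonempty set of $K$-tuples of distributions, where $K\ge1$. Let $R\ge1$ be an integer and let $\xi>0$. There are a measure $\mu$ of mass $R^2K^2/\xi$, tuples $P^1,\dots,P^R\in\mathcal P$, and disjoint sets $E_1,\dots,E_R$ such that, for every $i$,
$$\Gamma(P^i|_{E_i})\ge\sup_{P\in\mathcal P}\Gamma\big((P-\mu)_+\big)-2\xi.$$

The second lemma turns gain into progress on the message. Put
$$\lambda=\frac1{2d+2},\quad s=\frac{\lambda^3}{800},\quad \ell=\frac2\lambda,\quad \kappa=\frac{\lambda^2}{12},\quad \varphi(u)=e^{\kappa u}-e^{-\ell-u}.$$
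Since $\lambda\le\frac14$, $e^{-\ell}\le\lambda/4$ and $\kappa(\ell+1)\le\lambda/4$, we have
$$\varphi(0)\ge\tfrac{15}{16},\qquad \varphi(u)\le0\ \text{ for }u\le-\ell,\qquad \varphi(u)\le e^{\lambda/4}\le2^\lambda\varphi(0)\ \text{ for }u\le\ell+1.\tag{1}$$

Fix $\xi\in(0,\frac12]$. A *message* is a sequence $m\in\{\pm1\}^{\mathbb N}$. A *register* is a pair $(\tau,u)$, where $\tau$ is a finite $\pm1$ string and $u\in\xi\mathbb Z\cap(-\ell,\ell)$. The string holds the bits decoded so far, and $u$ is the evidence about the next bit. Define
$$\Psi_m(\tau,u)=\mathbf 1[\tau\text{ is a prefix of }m]\;2^{\lambda|\tau|}\,\big[\varphi(m_{|\tau|+1}u)\big]_+.$$
By (1), $\Psi_m(\tau,u)\le2\cdot2^{\lambda|\tau|}$.

**Lemma 5 (One-step code).** For every tuple $U$ and every register $\varrho$, there is a random pair of maps, $\mathrm{enc}$ from messages to actions and $\mathrm{dec}$ from states to registers, such that for every $m$,
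$$\mathbb E\sum_xU_{\mathrm{enc}(m)}(x)\,\Psi_m(\mathrm{dec}(x))\ge\big(\Gamma(U)-\xi\big)\Psi_m(\varrho).$$

### 6.4 Proof of Theorem 2

Set
$$\Pi=\frac{1024HM}{\lambda},\qquad \xi=\frac1{6H\Pi},\qquad y=\Big\lceil\frac1\lambda\log_2\frac{64HM}{\lambda}\Big\rceil.$$
Call a register *short* if $|\tau|<y$. The number of short registers is $R\le2^y(2\ell/\xi+1)=(2dMH)^{O(d)}$.

For each $h<H$, apply Lemma 4 to the tuples $(P_h(\cdot\mid x,a))_a$ with $x\in\mathcal X_h$. This gives a measure $\mu_h$ of mass $C=R^2K^2/\xi$. Let $\Gamma_h$ be the supremum appearing in the lemma. For each short register $\varrho$, the lemma also gives a state $x_{h,\varrho}$ and a set $E_{h,\varrho}\subseteq\mathcal X_{h+1}$. These sets are disjoint, and the transitions of $x_{h,\varrho}$ restricted to $E_{h,\varrho}$ have gain at least $\Gamma_h-2\xi$.

It suffices to show that every product of consecutive $\Gamma_h$ is at most $\Pi$. Proposition 1 then gives $B=H\Pi C^s$, and $B^{1/s}=C(H\Pi)^{1/s}$ is as claimed.

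**A minimal window.** Suppose not, and let $[h_0,h_1]$ be a shortest window whose product exceeds $\Pi$. Shorter windows have product at most $\Pi$. Hence every initial segment of this window has product at least 1, and every $\Gamma_h$ in it is at least $1/\Pi$.

It follows that $\tilde\Gamma_h:=\Gamma_h-3\xi\ge(1-\frac1{2H})\Gamma_h$. The products $\tilde\Pi_h=\prod_{h_0\le k<h}\tilde\Gamma_k$ therefore satisfy
$$\tilde\Pi_h\ge\tfrac12\quad(h_0\le h\le h_1+1),\qquad \tilde\Pi_{h_1+1}\ge\Pi/2.\tag{2}$$

**The rewiring.** For each $h$ in the window and each short $\varrho$, independently draw the code of Lemma 5 for $\varrho$ and the restricted transitions of $x_{h,\varrho}$. Label states with registers as follows.

- Every state at level $h_0$ has label $(\varnothing,0)$.
- A state $x\in E_{h,\varrho}$ has label $\mathrm{dec}_{h,\varrho}(x)$.

For $h$ in the window, give each level-$h$ state with a short label $\varrho$ the transitions of $x_{h,\varrho}$. Leave all other states unchanged. For each draw of the codes, this is a rewiring. Let $\pi_m$ be the policy that plays $\mathrm{enc}_{h,\varrho}(m)$ at these states and a fixed action elsewhere.

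**Coverability limits the message.** Draw $m$ uniformly and run $\pi_m$. Fix the codes and a level $h$. A given string of length $k$ is a prefix of $m$ with probability $2^{-k}$. Applying Definition 2 with $\epsilon=M2^{-2\lambda k}$ gives
$$\Pr[\text{the label of }x_h\text{ holds a prefix of }m\text{ of length }k]\le\epsilon+(M/\epsilon)^d2^{-k}\le2M2^{-2\lambda k}.\tag{3}$$
This bound remains true after averaging over the codes.

**The message nevertheless grows.** Let $Z_h$ be $\Psi_m$ evaluated at the label of $x_h$. If a transition from label $\varrho$ lands outside $E_{h,\varrho}$, set $Z$ to zero from then on. Stop at the first label that is not short, or at level $h_1+1$.

The codes at each level are independent of $m$ and of the trajectory so far. By Lemma 5, the stopped process $Z_h/\tilde\Pi_h$ is a submartingale, and it starts at $\varphi(0)$. Split its final expectation according to whether the last label is short. By (1)–(3),
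$$\frac{15}{16}\le2H\sum_{k\ge y}2\cdot2^{\lambda k}\cdot2M2^{-2\lambda k}+\frac2\Pi\cdot2\cdot2^{\lambda y}\le\frac{16HM}{\lambda}2^{-\lambda y}+\frac{4\cdot2^{\lambda y}}{\Pi}.$$
Here we used $1-2^{-\lambda}\ge\lambda/2$. Since $64HM/\lambda\le2^{\lambda y}\le128HM/\lambda$, the right-hand side is at most $\frac14+\frac12$. This is a contradiction. $\square$

### 6.5 Proof of Theorem 3

Locality and Theorem 2 give (a)⇒(b), and Theorem 1 gives (b)⇒(c). Since $Q^\star$ is a certificate, (c)⇒(d). The learner in (e) can compute a realizable class of $N$ optimal Q-functions, so (d)⇒(e).

Finally, assume (e). By Proposition 5, every integer $R\geq 1$ with $4R^2/\epsilon<\mathrm{Cov}(\epsilon)$ satisfies $\frac23R-4/\epsilon\le\mathrm{poly}(M,1/\epsilon,\log R)$. This forces $R\le\mathrm{poly}(M,1/\epsilon)$, which proves (a). $\square$

## 7 Conclusions and Discussions

For local assumptions on the dynamics, value-based learning is statistically tractable exactly when the reachable state distributions can be covered. Three questions remain.

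1. Can the exponent $O(d^3)$ in Theorem 2 be reduced to $d+O(1)$?
2. What is the right characterization for nonlocal classes, such as those with persistent exogenous noise?
3. Can FIT and the elimination step be implemented with supervised learning oracles?

## Appendix

### A Lower Bound

The following adapts the tree argument of Krishnamurthy et al. (2016).

**Proposition 5.** Suppose an MDP has $\mathrm{Cov}(\epsilon)>4R^2/\epsilon$. Then there are $R$ reward functions with the following property. Any learner that finds an $\epsilon/4$-optimal policy with probability $2/3$ under each of them needs at least $\frac23R-4/\epsilon$ episodes. This holds even if it knows the transitions and the list of reward functions.

*Proof.* Choose a level $h$ at which no measure of mass $4R^2/\epsilon$ satisfies Definition 2. Apply Lemma 4 to $\{d_h^\pi\}_\pi$ with $K=1$ and $\xi=\epsilon/4$. For $K=1$, gain equals mass. We obtain disjoint sets $E_1,\dots,E_R$, each reached by some policy with probability at least $\epsilon/2$. Let the $i$th reward function pay $\mathbf 1[x_h\in E_i]$ at level $h$ and nothing elsewhere.

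Fix the randomness, and run a $T$-episode learner with all rewards zero. It visits at most $T$ of the sets. Its output reaches at most $4/\epsilon$ of them with probability $\epsilon/4$ or more. For every other $i$, the run under reward $i$ is identical, and the output is not $\epsilon/4$-optimal. The success probability averaged over $i$ is thus at most $(T+4/\epsilon)/R$. $\square$

A simulator query also reveals the reward on at most one set, so the same bound applies to queries. The $R$ optimal Q-functions form a Bellman-complete class at each level, because the rewards differ only at level $h$ and vanish afterwards.

### B Models with Low Retention

**Proof of Proposition 1.** Let $w$ be balanced, and put
$$J_f(x)=\mathbb E\big[w(f,x_h)P_h(x\mid z_h,\pi_f(x_h))\big].$$
The spread of $w^+$ is $\sum_x\|J(x)\|_q$. Split $J=J'+J''$ according to $P_h=\min\{P_h,\mu_h\}+(P_h-\mu_h)_+$.

Balance gives $J'_f\le\mu_h$, and $\sum_x\operatorname{avg}J'(x)\le1$. By Hölder's inequality,
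$$\sum_x\|J'(x)\|_q\le\sum_x\mu_h(x)^s\big(\operatorname{avg}J'(x)\big)^{1-s}\le C^s.$$

For $J''$, fix $z_h$ and let $U_a=(P_h(\cdot\mid z_h,a)-\mu_h)_+$. Let $p_a$ be the fraction of $\sum_fw(f,x_h)^q$ contributed by pairs with $\pi_f(x_h)=a$. By Minkowski's inequality,
$$\sum_x\|J''(x)\|_q\le\mathbb E\Big[\|w(\cdot,x_h)\|_q\sum_x\Big(\sum_ap_aU_a(x)^q\Big)^{1/q}\Big]\le\Gamma_h\,\mathbb E\|w(\cdot,x_h)\|_q.$$

We may therefore take $B_1=1$ and $B_{h+1}=\Gamma_hB_h+C^s$. Unrolling gives $B_h\le H\Pi C^s$. $\square$

**Proof of Proposition 2.** Each $(P_h(\cdot\mid z,a)-\mu_h)_+$ is at most $P_h^0(\cdot\mid z)$. The gain is therefore at most 1, and Proposition 1 applies.

Now suppose the differences span at most $M$ dimensions. Choose a basis $(v_i)$ of maximum volume from their compact closure, as in Awerbuch and Kleinberg (2004). By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Take $\mu_h(x)=\sum_i|v_i(x)|$, which has mass at most $2M$, and let $P_h^0$ be the transition under one fixed action. For rank-$M$ MDPs and $M$-state POMDPs, the next-context laws themselves span at most $M$ dimensions.

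Finally, suppose an MDP has Bellman rank at most $M$ for all $\mathcal F$. Consider two pairs with the same policy, one with $g\equiv0$ and one with $g$ the indicator of $x'\in\mathcal X_{h+1}$. Under roll-in $\pi$, their Bellman errors at level $h+1$ differ by $d^\pi_{h+1}(x')$. Any finite collection of such pairs and roll-in policies can be placed in $\mathcal F$. Hence the distributions $d^\pi_{h+1}$ of deterministic Markov policies span at most $M$ dimensions.

Changing the action of $\pi$ at a state $x$ that it reaches changes $d^\pi_{h+1}$ by a nonzero multiple of $P_h(\cdot\mid x,a)-P_h(\cdot\mid x,a')$. These differences therefore lie in the same span. $\square$

**Proof of Proposition 3.** If every $|U_a|\le\eta$, then $\Gamma(U)\le\max_p\sum_ap_a^{1-s}\eta\le K^s\eta\le1$. Apply Proposition 1. $\square$

**Proof of Proposition 4.** Take $\mu_h=0$ and $C=1$. By Cauchy–Schwarz,
$$\sum_x\Big(\sum_ap_aP_a(x)^2\Big)^{1/2}\le\Big(\sum_ap_a\sum_x\frac{P_a(x)^2}{P^0(x)}\Big)^{1/2}\le\sqrt{1+c/H}.$$
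Apply Proposition 1 with $\Pi=e^{c/2}$. $\square$

### C Auxiliary Proofs of the Main Lemmas

#### C.1 Lemmas for the Algorithm

**Proof of Lemma 1.** By the definitions,
$$\operatorname{avg}\mathcal E_h=\operatorname{cl}(w_h)-\mathbb E\big[r_h\mathbf 1[\text{a pair is chosen at level }h]\big]-\operatorname{cl}(w_h^+).$$
Sum over $h$, using $r_h\ge0$ and $\operatorname{cl}(w_H^+)=0$. $\square$

**Proof of Lemma 2.** Fix $\beta\in\mathcal B$. Every feasible $v$ satisfies $\|v\|_q\le\Lambda^s\le\sqrt\Lambda$. Write $S^i=\|w^i(\cdot,x^i)\|_q/\beta$.

*The multipliers are bounded.* If $b_f^i>1$, then $w^i(f,\cdot)=0$. Comparing the maximizer with $v=0$ gives $c^iS^i\le1$. Hence no multiplier increases while it exceeds 1, and all remain at most $1+\alpha\Lambda\le2$.

*The constraints hold.* Let $Z^i$ denote either $w^i(f,x^i)$ for a fixed $f$, or $S^i$. The update rule and the bound on the multipliers give $\sum_iZ^i\le n+2/\alpha\le(1+\gamma)n$.

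Let $\zeta^i$ be the mean of $Z^i$ given the earlier samples. Since $Z^i\in[0,\Lambda]$, the conditional mean of $e^{-\alpha Z^i}$ is at most $e^{-\alpha(1-\gamma/2)\zeta^i}$. By Markov's inequality, except with probability $e^{-\iota}$,
$$(1-\gamma/2)\sum_i\zeta^i\le\sum_iZ^i+\iota/\alpha\le(1+2\gamma)n.$$
Thus $\frac1n\sum_i\zeta^i\le1+3\gamma$. The rule associated with $\beta$ is therefore balanced. By convexity of the norm, its spread is at most $\beta$.

*A small budget qualifies.* Let $\beta^*$ be the largest grid point not exceeding $B_{h+1}$, and let $w^*=\min\{w_h^+,\Lambda\}/(1+\gamma)$. By Definition 4, $w^*$ is balanced and has spread at most $\beta^*$.

For $v\ge0$ with $\operatorname{avg}v\le1$,
$$\operatorname{avg}(v-\Lambda)_+\le\min\{1,\|v\|_q^q\Lambda^{1-q}\}\le\|v\|_q\Lambda^{-s}.$$
Since $B\Lambda^{-s}=\gamma$, it follows that $\operatorname{cl}(w^*)\ge\operatorname{cl}(w_h^+)-2\gamma$.

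Consider the run with budget $\beta^*$, and evaluate all functions at $x^i$. Optimality of $w^i$ gives
$$\operatorname{avg}(w^ig)\ge Y^i+\operatorname{avg}\big(b^i(w^i-1)\big)+c^i(S^i-1),\tag{4}$$
where
$$Y^i=\operatorname{avg}(w^*g)-\operatorname{avg}\big(b^i(w^*-1)\big)-c^i\big(\|w^*\|_q/\beta^*-1\big).$$
Given the earlier samples, $Y^i$ has mean at least $\operatorname{cl}(w^*)$ and lies in an interval of length $5\sqrt\Lambda$. By Azuma–Hoeffding, $\frac1n\sum_iY^i\ge\operatorname{cl}(w^*)-\gamma$, except with probability $e^{-\iota}$.

Squaring the update and telescoping gives $\sum_ic^i(S^i-1)\ge-\frac\alpha2\sum_i(S^i-1)^2$, and likewise for each $b_f$. Both $(S^i-1)^2$ and $\operatorname{avg}(w^i-1)^2$ are at most $\Lambda$. The last two terms of (4) therefore sum over $i$ to at least $-\gamma n$. Hence $\beta^*$ scores at least $\operatorname{cl}(w_h^+)-4\gamma$.

By Hoeffding's inequality, $|\bar y-\operatorname{cl}(w_h^+)|\le\gamma$, except with probability $2e^{-\iota}$. So $\beta^*$ qualifies, and the selected budget is at most $B_{h+1}$.

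*The claim is preserved.* For each $\beta$, Azuma–Hoeffding shows that $\operatorname{cl}(\frac1n\sum_iw^i)$ is at least the score minus $\gamma$, except with probability $e^{-\iota}$. Dividing by $1+3\gamma$ costs at most $3\gamma$ more. Hence
$$\operatorname{cl}(w_{h+1})\ge\bar y-9\gamma\ge\operatorname{cl}(w_h^+)-10\gamma.$$
The total failure probability is at most $(|\mathcal B|(N+2)+3)e^{-\iota}\le6N|\mathcal B|e^{-\iota}$. $\square$

**Proof of Lemma 3.** Each summand has magnitude at most $2K\Lambda$. Its second moment is at most $4K\,\mathbb E\,w_h(f,x_h)^2\le4K\Lambda$. By Bernstein's inequality, a deviation above $\gamma$ has probability at most $2\exp(-n\gamma^2/(11K\Lambda))\le2e^{-\iota}$. Take a union bound over $f$. $\square$

#### C.2 Lemmas for the Coding Argument

**Proof of Lemma 4.** Gain is monotone in the tuple, and $\Gamma(U)\le\Gamma(U|_E)+\sum_aU_a(E^c)$ for every set $E$.

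Start with $\mu_0=0$. For $i=1,\dots,R$, choose $P^i$ to maximize $\Gamma((P-\mu_{i-1})_+)$ to within $\xi$, and set
$$\mu_i=\mu_{i-1}+\frac{RK}{\xi}\sum_aP_a^i,\qquad D_i=\Big\{x:\max_aP_a^i(x)>\mu_{i-1}(x)\Big\}.$$
Take $\mu=\mu_R$. By monotonicity,
$$\Gamma(P^i|_{D_i})\ge\Gamma\big((P^i-\mu_{i-1})_+\big)\ge\sup_P\Gamma\big((P-\mu)_+\big)-\xi.$$

For $k>i$ we have $\mu_{k-1}(D_k)\le K$, and so $\sum_aP_a^i(D_k)\le\xi/R$. Passing from $D_i$ to the disjoint sets $E_i=D_i\setminus\bigcup_{k>i}D_k$ therefore loses at most a further $\xi$. $\square$

**Proof of Lemma 5.** Let $p$ attain $\Gamma(U)$, and discard actions with $p_a=0$. Put $\bar U=\sum_ap_aU_a$, and let $\rho_a=U_a/\bar U$ on the support of $\bar U$. For a function $\psi$, write $\langle\psi(\rho)\rangle=\sum_{a,x}p_a\bar U(x)\psi(\rho_a(x))$. Define
$$\chi(\rho)=\min\{\rho,2\}-1,\qquad I=\langle(\rho-1)\chi(\rho)\rangle,\qquad T_j=\langle\rho\,\mathbf 1[\rho\ge2^j]\rangle.$$
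Let $j_0=4/\lambda$ and $A=\max_{j\ge j_0}2^{\lambda j}T_j$. The maximum exists because $\rho_a\le1/p_a$.

The quantity $I$ measures weak evidence about the action, and $A$ measures rare, strong evidence. We bound the gain by these two quantities and then give a code for each.

*Step 1: bounding the gain.* Let $\theta=q-1\le\lambda^3/400$. Using $t^{1/q}\le1+(t-1)/q$ and $\sum_ap_a\rho_a=1$,
$$\Gamma(U)\le|\bar U|+\langle\psi(\rho)\rangle,\qquad\text{where }\ \psi(\rho)=\int_1^\rho(t^\theta-1)\,dt.$$
For $\rho\le1$, we have $\psi(\rho)\le\theta(\rho\ln\rho-\rho+1)\le\theta(\rho-1)^2$. For $1\le\rho\le2$, the same final bound follows from $t^\theta-1\le\theta(t-1)$.

For $\rho>2$, we have $\psi(\rho)\le(\rho-1)(\rho^\theta-1)$. Telescoping over powers of two, and using $2^t-1\le t$ on $[0,1]$, gives
$$\rho^\theta-1\le\theta j_0+\theta\sum_{j\ge j_0}2^{\theta j}\mathbf 1[\rho\ge2^j].$$
Combining these bounds,
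$$\Gamma(U)-|\bar U|\le\theta\Big(j_0I+A\sum_{j\ge j_0}2^{-\lambda j/2}\Big)\le\frac{\lambda^2}{400}(4I+A).\tag{5}$$

Write $\varrho=(\tau,u)$. Neither code below depends on $m$, and we may assume $\Psi_m(\varrho)>0$ in their analysis. Probabilities and expectations are over the code and the measure $U_{\mathrm{enc}(m)}$, and have total mass $|\bar U|$. Off the support of $\bar U$, the decoder is arbitrary.

*Step 2: a code for strong evidence.* Let $j$ attain $A$.- Assign each $j$-bit string an independent action drawn from $p$.
- The encoder plays the action assigned to the $j$ bits of $m$ after position $|\tau|$.
- The decoder lists the strings whose actions satisfy $\rho_a(x)\ge2^j$.
- If the list is empty, it keeps $\varrho$. Otherwise it appends a uniformly chosen list member to $\tau$ and resets $u$ to 0.

The true string is listed with probability $T_j$. Given $x$ and the true action, the expected number of other listed strings is at most
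$$t(x)=\sum_ap_a\rho_a(x)\mathbf 1[\rho_a(x)\ge2^j]\le1.$$
Since $\sum_x\bar U(x)t(x)=T_j$, the list is nonempty with probability at most $2T_j$. By Jensen's inequality, the true string is appended with probability at least $T_j/2$. By (1), appending it multiplies $\Psi_m$ by at least $2^{\lambda(j-1)}\ge2^{\lambda j}/2$.

Because $2^{\lambda j}\ge16$, this code multiplies the expected potential by at least
$$|\bar U|-2T_j+2^{\lambda j}T_j/4\ge|\bar U|+A/8.\tag{6}$$

*Step 3: a code for weak evidence.* Suppose $I\ge8\xi^2$.

- Draw independent actions $a^+,a^-$ from $p$.
- The encoder plays the one indicated by $m_{|\tau|+1}$.
- The decoder rounds $\frac18\big(\chi(\rho_{a^+}(x))-\chi(\rho_{a^-}(x))\big)$, randomly and without bias, to an adjacent multiple $D$ of $\xi$.
- It replaces $u$ by $u+D$. If $|u+D|\ge\ell$, it appends the sign of $u+D$ to $\tau$ and resets $u$ to 0.

By symmetry, assume $m_{|\tau|+1}=+1$. We have $|D|\le1$, so by (1) the new potential is always at least $2^{\lambda|\tau|}\varphi(u+D)$. Since $(\rho+1)\chi(\rho)^2\le3(\rho-1)\chi(\rho)$,
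$$\mathbb ED=\frac I8,\qquad \mathbb ED^2\le\frac{\langle(\rho+1)\chi(\rho)^2\rangle}{32}+\frac{\xi^2}4\le\frac I8.$$
It follows that $\mathbb Ee^{\kappa D}\ge|\bar U|+\kappa I/8$ and $\mathbb Ee^{-D}\le|\bar U|-\mathbb ED+\mathbb ED^2\le|\bar U|$. Therefore
$$\mathbb E\,\varphi(u+D)\ge\big(|\bar U|+\lambda^2I/96\big)\varphi(u).\tag{7}$$

*Step 4: taking the better code.* Let $G$ be the larger of $A/8$ and $\mathbf 1[I\ge8\xi^2]\,\lambda^2I/96$. By (6) and (7), one of the two codes multiplies the expected potential by at least $|\bar U|+G$.

By the choice of $G$, we have $A\le8G$ and $I\le96G/\lambda^2+8\xi^2$. Substituting into (5) gives $\Gamma(U)\le|\bar U|+G+\xi$, as required. $\square$
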